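# When Feasible Measurements Destroy the Convergence of Projection SPSA

Claude

*Autonomous unpublished manuscript*

**Key Words**—Optimization; stochastic approximation; SPSA; feasible measurements; Kuhn–Tucker point; counterexample.

**Abstract**—The projection SPSA algorithm of Sadegh (1997) keeps its measurements feasible by estimating the gradient on a tightened constraint set. We show that this device can destroy convergence, so that the published convergence theorem is false as stated. We consider convex feasible sets in $\mathbb R^p$, gains $a/k^\alpha$ and $c/k^\gamma$, Bernoulli perturbations, Gaussian noise, and a tightening proportional to the perturbation size. Suppose that $p\ge9$, that $\alpha+2\gamma\le1$, and that the gradient norm of a smooth constraint varies along a piece of boundary where it alone is active. Then there is a $C^{p-6}$ loss for which, with positive probability, the iterates have a limit point that is not a Kuhn–Tucker point. For products of smooth convex bodies, with $p\ge9$ and $\alpha+4\gamma>1$, the example is sharp: almost-sure convergence holds for every $C^3$ loss if and only if $\alpha+2\gamma>1$ or these gradient norms are locally constant.

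## 1. Introduction

Simultaneous perturbation stochastic approximation (SPSA) minimizes a loss from two noisy measurements per iteration (Spall, 1992). Sadegh (1997) adapted it to systems that cannot be operated outside a feasible set $G$. The iterate is projected onto $G$, and the measurements are centred at a second projection, onto a slightly smaller set. Proposition 1 of that paper asserts almost-sure convergence to the set $KT$ of Kuhn–Tucker points. Its proof checks that the error due to the second projection tends to zero and then appeals to Kushner and Clark (1978).

A vanishing error ensures that the iterates follow the projected gradient flow over bounded times. To deduce convergence to $KT$, one usually adds a Sard-type condition on the critical values (Benaïm, 1999; Davis *et al.*, 2020). That condition can fail for finitely smooth functions (Whitney, 1935), and a gradient flow can then have non-stationary chain-recurrent points (Hurley, 1995; see Tadić and Doucet, 2017). It does not follow that a given algorithm visits such points. Unbiased stochastic gradient methods need no Sard condition when the gradient is Lipschitz (Bertsekas and Tsitsiklis, 2000; Li and Milzarek, 2022). The closest counterexample known to us is that of Ríos-Zertuche (2022), for the deterministic subgradient method on a nonsmooth function. We borrow its layout, a sequence of laps that climb a Whitney arc and then descend. Here the loss is smooth and the noise is independent and Gaussian, so a different force must do the climbing.

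We show that the second projection supplies this force. On the boundary it adds a small drift, which need not be a gradient when the norm of the constraint gradient varies. With the exponents $\alpha=0.602$, $\gamma=0.101$ of Sadegh (1997), convergence fails for some loss on every non-spherical ellipsoid of dimension at least nine, given by its usual quadratic constraint. Conversely, with the same exponents we prove convergence for every $C^3$ loss on boxes and balls in their usual descriptions, and on the same ellipsoids once the constraint is normalized. Convergence thus depends on how the constraints are written.

Section 2 describes the algorithm and proves the positive results. Section 3 constructs the counterexample and combines the two directions. Section 4 gives an illustration, and Section 5 concludes.

## 2. Projection SPSA and sufficient conditions for convergence

We minimize $L$ over $G=\{\theta\in\mathbb R^p:q_i(\theta)\le0\text{ for all }i\}$, with finitely many constraints. The loss is $C^3$ on an open set containing $G$, and $g=\nabla L$.

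*Assumption 1.* The set $G$ is compact and convex with non-empty interior. The $q_i$ are continuously differentiable, and the gradients of the active constraints are linearly independent at every point of $\partial G$.

Thus $\theta\in KT$ if and only if $g(\theta)^T(\vartheta-\theta)\ge0$ for all $\vartheta\in G$. Let $P$ and $P_k$ be nearest-point maps onto $G$ and $G_k=\{\theta:q_i(\theta)\le-\kappa c_k\text{ for all }i\}$, where $\kappa>0$ is fixed. Starting from $\theta_1\in G$, the algorithm is

$$\theta_{k+1}=P(\theta_k-a_k\hat g_k),\qquad \hat g_k=\frac{y_k^+-y_k^-}{2c_k}\Delta_k,\qquad y_k^\pm=L(P_k(\theta_k)\pm c_k\Delta_k)+\epsilon_k^\pm. \tag{1}$$

*Assumption 2.* The gains are $a_k=a/k^\alpha$ and $c_k=c/k^\gamma$, with $a,c,\gamma>0$, $\alpha\le1$ and $\alpha-\gamma>1/2$. The components of $\Delta_k$ are symmetric signs, the $\epsilon_k^\pm$ are $N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent. The sets $G_k$ are non-empty, and all measurement points lie in $G$.

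The last requirement holds if $\kappa$ is large and $c$ is then small. The conditions on the exponents say that $\sum a_k=\infty$ and $\sum a_k^2/c_k^2<\infty$. They also give

$$\alpha+2\gamma\le1\quad\Longrightarrow\quad\alpha>4\gamma. \tag{2}$$

Write $E_k$ for expectation given the history before iteration $k$, put $\epsilon_k=\epsilon_k^+-\epsilon_k^-$, and let $K$ denote positive constants that may change. Uniformly on $G$,

$$E_k\hat g_k=g(P_k(\theta_k))+O(c_k^2),\qquad \|\hat g_k\|\le K(1+|\epsilon_k|/c_k),\qquad \|P_k(\theta)-\theta\|=O(c_k). \tag{3}$$

The first two estimates follow from Taylor's formula. The third follows by compactness, because near each boundary point some direction decreases all the nearly active constraints at a uniform rate.

The classification concerns the following sets, which include boxes, balls and ellipsoids.

*Assumption 3.* The set $G$ is a product of one or more factors. Each $q_i$ is $C^\infty$ and involves the variables of one factor only. At each boundary point of a factor, exactly one of its constraints is active.

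We call the constraints *balanced* if the norm of the gradient of the active constraint is locally constant on the boundary of each factor.

Near a smooth piece of boundary with a single active constraint $q$, let $\pi(\theta)$ be the nearest boundary point and $z(\theta)$ the signed distance, positive inside. Both are smooth, and $\nabla z(\theta)$ depends only on $\pi(\theta)$. On the boundary, put $m=\kappa/\|\nabla q\|$.

*Lemma 1.* Uniformly for $\theta\in G$ near a compact part of such a piece, $\theta'=P_k(\theta)$ satisfies

$$\pi(\theta')=\pi(\theta)+O(c_k^2),\qquad z(\theta')=\max\{z(\theta),\,c_km(\pi(\theta))\}+O(c_k^2).$$

*Proof.* We have $q=-\|\nabla q(\pi)\|z+O(z^2)$, which settles the case $\theta\in G_k$. Otherwise $z(\theta)\le c_km+O(c_k^2)$ and $q(\theta')=-\kappa c_k$. The vector $\theta'-\theta$ has length $O(c_k)$ and is parallel to $\nabla q(\theta')$, which makes an angle $O(c_k)$ with the normal line through $\theta$. Both estimates follow. □

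*Proposition 1.* Under Assumptions 1 and 2, $\operatorname{dist}(\theta_k,KT)\to0$ almost surely in each of the following cases:

(i) $\alpha+2\gamma>1$;

(ii) Assumption 3 holds, the constraints are balanced, and $\alpha+4\gamma>1$.

Part (i) is essentially known: its proof is the Moreau envelope argument of Davis and Drusvyatskiy (2019) and Li and Milzarek (2022), with a bias term. In part (ii) the bias is in general too large for that argument.

*Proof.* We use the theorem of Robbins and Siegmund (1971). If $Z_k$ is bounded below and $E_kZ_{k+1}\le Z_k-u_k+v_k$, with $u_k\ge0$ and $v_k$ deterministic and summable, then almost surely $Z_k$ converges and $\sum u_k<\infty$.

By (3), $\|E_k\hat g_k-g(\theta_k)\|\le b_k$ with $b_k=O(c_k)$. The series $\sum a_k(\hat g_k-E_k\hat g_k)$, $\sum a_k\theta_k^T(\hat g_k-E_k\hat g_k)$ and $\sum a_k^2\|\hat g_k\|^2$ converge almost surely. Since $P$ is non-expansive,

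$$\|\theta_k-\vartheta\|^2\le\|\theta_j-\vartheta\|^2-2\sum_{l=j}^{k-1}a_l\,g(\theta_l)^T(\theta_l-\vartheta)+o(1) \tag{4}$$

as $j\to\infty$, uniformly over $\vartheta\in G$ and over $k\ge j$ with $\sum_{l=j}^{k-1}a_l\le2$. Let $\Lambda>0$ be a Lipschitz constant of $g$ on $G$.

(i) Put $\tilde L(\theta)=\min_{\vartheta\in G}\{L(\vartheta)+\Lambda\|\vartheta-\theta\|^2\}$. This problem is strongly convex. Write its solution as $\theta-d(\theta)$. Then $d$ is Lipschitz and vanishes exactly on $KT$, and the optimality condition gives $g(\theta)^Td(\theta)\ge\Lambda\|d(\theta)\|^2$ on $G$. Using $\theta_k-d(\theta_k)$ as a candidate in $\tilde L(\theta_{k+1})$, we obtain

$$E_k\tilde L(\theta_{k+1})\le\tilde L(\theta_k)-\Lambda^2a_k\|d(\theta_k)\|^2+a_kb_k^2+Ka_k^2/c_k^2.$$

As $\sum a_kb_k^2<\infty$, we have $\sum a_k\|d(\theta_k)\|^2<\infty$. Taking $\vartheta=\theta_j$ in (4) gives $\|\theta_k-\theta_j\|^2\le K\sum_{l=j}^{k-1}a_l+o(1)$. If $\|d(\theta_j)\|$ exceeded a positive constant infinitely often, it would therefore exceed half that constant on infinitely many disjoint intervals of fixed total gain. This is impossible, so $d(\theta_k)\to0$.

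(ii) By (i) and (2), we may assume that $\alpha>4\gamma$. Then $\lambda_k=\sqrt{a_k}/c_k$ is decreasing and is $o(c_k)$. We shall use the loss at a smoothed version of $P_k(\theta)$ as a Lyapunov function.

Take a smooth $\psi$ with $0\le\psi'\le1$, $\psi(u)=0$ for $u\le-1$, and $\psi(u)=u$ for $u\ge1$. Since $\psi'\ge0$ and $\psi'''$ is bounded, $|\psi''|\le K\sqrt{\psi'}$. On each boundary component of a factor, $m$ is constant. For large $k$, define in that factor

$$R_k(\theta)=\theta+(\zeta(z)-z)\nabla z,\qquad \zeta(z)=mc_k+\lambda_k\psi\big((z-mc_k)/\lambda_k\big).$$

Use this formula near the boundary and outside the factor, and let $R_k$ be the identity farther inside. Let $R_k$ act on all factors at once, as $P$ and $P_k$ do. Because $\zeta$ is constant for $z\le0$, we have $R_k\circ P=R_k$. Lemma 1 gives $R_k-P_k=O(\lambda_k+c_k^2)$ on $G$.

Put $\Phi_k=L\circ R_k$ and $\tilde g=g(R_k(\theta))$, with $\theta\in G$. The Jacobian $R_k'$ is symmetric and block diagonal. Each block is the identity or has the form

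$$\zeta'\,\nabla z\nabla z^T+(I-\nabla z\nabla z^T)+(\zeta-z)\nabla^2z.$$

Here $\nabla^2z\,\nabla z=0$ and $\zeta-z=O(c_k)$. Hence $0\preceq R_k'\preceq2I$, and $H^2:=\tilde g^TR_k'\tilde g$ is at least the sum over the factors of $\zeta'(\nabla z^T\tilde g)^2$. In particular $\|\nabla\Phi_k\|=\|R_k'\tilde g\|\le\sqrt2H$.

The only terms of $\nabla^2\Phi_k$ that are not uniformly bounded are $\zeta''(\nabla z^T\tilde g)\nabla z\nabla z^T$. Since $|\zeta''|\le K\sqrt{\zeta'}/\lambda_k$, we have $\|\nabla^2\Phi_k\|\le K(1+H/\lambda_k)$. The third derivatives are $O(\lambda_k^{-2})$ on a fixed neighbourhood of $G$. Consequently, for every increment $h$,

$$\Phi_k(\theta+h)\le\Phi_k(\theta)+\tilde g^TR_k'h+K(1+H/\lambda_k)\|h\|^2+K\lambda_k^{-2}\|h\|^3.$$

For $h$ bounded away from zero, this holds because $\Phi_k$ and $R_k'\tilde g$ are bounded.

Now take $\theta=\theta_k$ and $h=-a_k\hat g_k$. Using $\Phi_k\circ P=\Phi_k$, (3) and $a_k^2/c_k^2=a_k\lambda_k^2$, we get

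$$\begin{aligned}E_k\Phi_k(\theta_{k+1})&\le\Phi_k(\theta_k)-a_kH^2+Ka_kH(\lambda_k+c_k^2)+Ka_k\lambda_k^2\\&\le\Phi_k(\theta_k)+K(a_k^2/c_k^2+a_kc_k^4).\end{aligned}$$

The last term is summable. So is $\sup_G|\Phi_{k+1}-\Phi_k|\le K(c_k-c_{k+1}+\lambda_k-\lambda_{k+1})$. Therefore $\Phi_k(\theta_k)$ converges almost surely, and so does $L(\theta_k)$.

Finally, let $\theta_j\to\theta^\dagger$ along a subsequence. Then

$$g(\theta_l)^T(\theta_l-\theta^\dagger)\ge L(\theta_l)-L(\theta^\dagger)-\tfrac\Lambda2\|\theta_l-\theta^\dagger\|^2,\qquad L(\theta_l)\to L(\theta^\dagger).$$

By (4) with $\vartheta=\theta^\dagger$ and Gronwall's inequality, $\theta_k\to\theta^\dagger$ uniformly on the intervals in (4) that begin at these $j$. For arbitrary $\vartheta\in G$, (4) then yields $g(\theta^\dagger)^T(\vartheta-\theta^\dagger)\ge0$. Thus $\theta^\dagger\in KT$. □

*Remark 1.* The proof of (i) uses only $b_k\to0$, $\sum a_kb_k^2<\infty$ and $E_k\|\hat g_k\|^2=O(c_k^{-2})$. If infeasible measurements are allowed and $P_k$ is omitted, then $b_k=O(c_k^2)$, and $\alpha+4\gamma>1$ suffices for every $G$ satisfying Assumption 1.

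## 3. Failure of convergence

*Proposition 2.* Let Assumptions 1 and 2 hold, with $p\ge9$ and $\alpha+2\gamma\le1$. Suppose that at some $\theta^\circ\in\partial G$ exactly one constraint $q$ is active, that $q$ is $C^\infty$ near $\theta^\circ$, and that the restriction of $\|\nabla q\|$ to $\partial G$ has non-zero derivative at $\theta^\circ$. Then there is a loss $L\in C^{p-6}(\mathbb R^p)$ with the following properties.

(a) It is quadratic outside a ball, and $d\theta/dt=-g(\theta)$ has a globally asymptotically stable equilibrium.

(b) For every $\theta_1\in\operatorname{int}G$, with positive probability, $L(\theta_k)$ does not converge and $\limsup\operatorname{dist}(\theta_k,KT)>0$.

The idea is as follows. When $m$ varies, the error due to $P_k$ does work of order $c_k$ around a suitable closed loop in the boundary. A Whitney function can be climbed in about $1/c_k$ steps, each costing about $c_k$, so one loop pays for a few steps. At speed $c_k$ the climb takes time $c_k^{-2}$. The time for which $c_k$ stays nearly constant is of order $k^{1-\alpha}$, and this is enough when $\alpha+2\gamma\le1$.

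We need the following form of the example of Whitney (1935).

*Lemma 2.* Let $n\ge4$ and $n-1<D<n$. There are a compact connected set $E\subset[0,1]^n$, containing $X^-=(0,\frac12,\dots,\frac12)$ and $X^+=(1,\frac12,\dots,\frac12)$, and a bounded $F\in C^{n-1}(\mathbb R^n)$ with bounded gradient, such that:

(i) $F=0$ near $X^-$ and $F=1$ near $X^+$;

(ii) $\|\nabla^jF(X)\|\le K\operatorname{dist}(X,E)^{D-j}$ for $1\le j\le n-1$;

(iii) $E$ meets $O(\delta^{-D})$ cubes of the grid of mesh $\delta$.

*Proof.* Put $Q=[0,1]^n$, $N=2^n$ and $\lambda=N^{-1/D}<1/2$. Choose homotheties $T_1,\dots,T_N$ of ratio $\lambda$ that map $Q$ onto disjoint cubes in its interior. Choose disjoint polygonal arcs $J_0,\dots,J_N$ in $Q$ joining $X^-$ to $T_1X^-$, each $T_jX^+$ to $T_{j+1}X^-$, and $T_NX^+$ to $X^+$. They are to meet $\partial Q$ and the small cubes only at their endpoints.

Let $F_0$ be a smooth function of $X_1$, equal to $0$ for $X_1\le1/3$ and to $1$ for $X_1\ge2/3$. Take a smooth $F_1$ that equals $F_0$ outside $Q$ and near $\partial Q$, equals $(j-1+F_0\circ T_j^{-1})/N$ near $T_jQ$, and equals $j/N$ near $J_j$. These prescriptions agree near their common points, so $F_1$ exists. Writing $T_w$ for the composition indexed by a word $w$, define

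$$F=F_0+\sum_{i\ge0}N^{-i}\sum_{|w|=i}(F_1-F_0)\circ T_w^{-1}.$$

Terms with the same $i$ have disjoint supports and $j$th derivatives $O(\lambda^{i(D-j)})$. Splitting the series at $\lambda^i\approx\|X-X'\|$ shows that $\nabla^{n-1}F$ is Hölder continuous with exponent $D-n+1$.

The function $F$ is locally constant near each $J_j$, which gives (i). It also equals $(j-1+F\circ T_j^{-1})/N$ on $T_jQ$. Its derivatives of orders $1,\dots,n-1$ therefore vanish on every arc $T_wJ_j$, and hence on the closure $E$ of their union. Taylor's formula gives (ii).

The cubes of level $i$, together with the arcs of lower level, form a compact connected set. These sets decrease to $E$, so $E$ is connected. For $\delta\approx\lambda^i$, the $i$th set meets $O(N^i+\sum_{l<i}N^l\lambda^{l-i})=O(N^i)$ grid cubes, since $N\lambda>1$. This proves (iii). □

*Proof of Proposition 2.* Put $n=p-5$, $D=n-\frac12$ and $m^\circ=m(\theta^\circ)$. Small constants $R,\ell,A,\beta$ will be chosen in this order, followed by a large integer $i_0$.

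**Step 1. Coordinates and the form of the loss.** Take a hypersurface $\Sigma$ of $\partial G$ through $\theta^\circ$ on which $m$ has non-zero derivative. Choose coordinates $(X,u,v,y)\in\mathbb R^n\times\mathbb R^3$ on $\Sigma$, vanishing at $\theta^\circ$, with $u=m-m^\circ$. Extend them to be constant along the geodesics of $\partial G$ normal to $\Sigma$, and let $t$ be signed distance along these geodesics. This gives coordinates $x=(X,u,v,t,y)$ on $\partial G$, which we extend by $x(\theta)=x(\pi(\theta))$.

Let $J(\theta)$ be the Jacobian of $x(\theta)$. On $\partial G$, the matrix $M(x)=JJ^T$ is the inverse of the metric. With $e_t,e_v$ denoting coordinate vectors,

$$Me_t=e_t,\qquad J\nabla z=0,\qquad m=m^\circ+u\ \text{ on }\{t=0\}.$$

Put $\theta^*=\theta^\circ-\nabla z(\theta^\circ)$ and $L_0=(\|\theta-\theta^*\|^2-1)/2$. Let $\chi_R$ be a smooth cutoff supported within distance $R$ of $\theta^\circ$, equal to one within distance $R/2$, with gradient $O(1/R)$. For a function $U$ constructed below, set

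$$L=L_0+\chi_R\,[\,U(x)+z(1+v)-L_0\,]. \tag{5}$$

The functions $z(1+v)$ and $L_0$ agree to first order at $\theta^\circ$. If $R$ is small and $U$ is then small in $C^1$, we have $\|g-\nabla L_0\|\le1/4$ in the ball. Hence $(\theta-\theta^*)^Tg(\theta)\ge\|\theta-\theta^*\|^2/2$ everywhere, which gives (a).

Choose $\ell$, a power of $1/2$, so small that the cube $\|x\|_\infty\le2\ell$ lies within distance $R/4$ of $\theta^\circ$. We also require $|v|\le1/4$ and $2m^\circ/3\le m\le2m^\circ$ on the cube, and $\eta:=\ell/20\le m^\circ$.

Suppose that $x=x(\theta_k)$ is in the cube and $0\le z(\theta_k)\le m^\circ c_k/2$. By Lemma 1, $\theta'=P_k(\theta_k)$ has coordinates $x+O(c_k^2)$ and depth $c_km(x)+O(c_k^2)$. Near these points,

$$g=J^T(\nabla U+ze_v)+(1+v)\nabla z.$$

Moreover, $J(\theta_k)J(\theta')^T=M(x)+O(c_k)$ and $\nabla z(\theta')=\nabla z(\theta_k)+O(c_k^2)$. From (3), for large $k$,

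$$J\,E_k\hat g_k=M(\nabla U+c_km\,e_v)+O(c_k\|\nabla U\|+c_k^2),\qquad \nabla z^TE_k\hat g_k\ge\tfrac12. \tag{6}$$

**Step 2. The track.** Rescale the objects of Lemma 2 so that $E\subset[0,\ell]^n$. Take a smooth $f$ with $f=1$ for $t\le\ell/3$, $f=0$ for $t\ge2\ell/3$, and $f'<0$ in between. Put

$$W(x)=\beta F(X)f(t).$$

Let $\delta_i=2^{-i}$, $i\ge i_0$. The edges of the closed $\delta_i$-grid cubes that meet $E$ form a connected graph. It contains a simple path from $X^-$ to $X^+$ with $O(\delta_i^{-D})$ edges. Dropping at most three final edges, we obtain a path $X^0,\dots,X^{N_i}$ with $N_i$ divisible by four. Note that $N_i\to\infty$.

*Lap* $i$ starts at $(X^-,0,0,0,\delta_i)$ and has three parts.

1. *Climb.* For $j=0,\dots,N_i-1$, move $(u,v)$ along the next side of the circuit $(0,0)\to(0,\ell)\to(\ell,\ell)\to(\ell,0)\to(0,0)$, and then move $X$ from $X^j$ to $X^{j+1}$.
2. *Fall.* Increase $t$ from $0$ to $\ell$.
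3. *Return.* Bring $X$ back to $X^-$, one coordinate at a time. Then lower $y$ to $3\delta_i/4$, lower $t$ to $0$, and lower $y$ to $\delta_{i+1}$.

The laps join into a simple path. Lap $i$ runs along edges of the grid of mesh $\delta_i/4$, has $\delta_i/2\le y\le\delta_i$, and has length $O(\delta_i^{-D})$. Round each of its corners, within distance $\delta_i/100$, by a fixed smooth arc scaled by $\delta_i$. Call the resulting curve $\Gamma(s)$, where $s$ is Euclidean arclength in the coordinates $x$.

Let $s_i$ correspond to the midpoint of the first side of lap $i$, and call $[s_i-\ell/3,s_i+\ell/3]$ *gate* $i$. Define $\delta(s)=\delta_i$ on $[s_i+\ell/12,s_{i+1}-\ell/12]$, and interpolate monotonically between these intervals with a fixed smooth profile. All derivatives of $\delta(s)$ are $O(\delta(s))$, and $\Gamma^{(j)}=O(\delta^{1-j})$ for $j\ge1$.

After magnification by $1/\delta_i$, the track near any point of lap $i$ is a translate of part of one of finitely many configurations of disjoint smooth arcs. The inverse function theorem therefore applies uniformly. For some $K_0$, the relations

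$$x=\Gamma(s)+w,\qquad w^TM(\Gamma(s))^{-1}\Gamma'(s)=0,\qquad\|w\|<\delta(s)/K_0$$

define unique smooth coordinates $s(x),w(x)$ on a tube around the track. Their $j$th derivatives are $O(\delta^{1-j})$ for $j\ge1$, and $y$ is comparable to $\delta$ in the tube. On the part of the tube around a fall with $\ell/4\le t\le3\ell/4$, the identity $Me_t=e_t$ shows that $s-t$ is constant and $w\perp e_t$.

**Step 3. The function $U$.** Define

$$\bar c(s)=A\delta(s)^D,\qquad\bar c_i=A\delta_i^D,\qquad b(s)=m(\Gamma(s))\,e_v^T\Gamma'(s).$$

Let $\varphi(s)=-\beta f'(t)\ge0$ on the falls, and $\varphi=0$ elsewhere. For an interval $I=[s',s'']$, put

$$S(I)=-\int_I[\bar c\,(b+\eta)+\varphi]\,ds-W(\Gamma(s''))+W(\Gamma(s')).$$

Mark the midpoints of all sides running from $(0,0)$ to $(0,\ell)$. A *turn* is the interval between consecutive marks of one lap. Its length is at most $5\ell$, and over it

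$$\int b\,ds=\oint(m^\circ+u)\,dv=-\ell^2+O(\delta).$$

By Lemma 2(ii), $W$ changes by $O(\beta\delta^D)$ over a turn. If $\beta/A$ is small, every turn of lap $i$ except the first therefore has $\ell^2\bar c_i/4\le S\le K\bar c_i$.

The interval from the last mark of lap $i$ to the second mark of lap $i+1$ has bounded length. It has $|S|\le K\bar c_i$, because $\varphi$ cancels the change of $W$ during the fall. Attaching to it a fixed number of the preceding turns makes $S$ positive. Thus the track, from the second mark of lap $i_0$ onwards, splits into blocks of bounded length with $0\le S=O(\delta^D)$.

In each block, choose a side running from $(0,\ell)$ to $(\ell,\ell)$. On its middle half, let $\mu(s)$ be a fixed smooth non-negative bump, multiplied so that its integral is the value of $S$ for the block. Put $\mu=0$ elsewhere. Define $V$ by

$$V'=-\bar c\,(b+\eta)-\mu-\varphi, \tag{7}$$

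with $V=W\circ\Gamma$ at the start of the first block. Then $V=W\circ\Gamma$ at every block endpoint, and $V-W\circ\Gamma=O(\delta^D)$ throughout.

In the tube, consider

$$Z(x)=V(s)+\tfrac12\delta(s)^{D-2}\|w\|^2-W(x).$$

We claim that $\nabla^jZ=O(\delta^{D-j})$ for $0\le j\le n-1$. The quadratic term satisfies these bounds, so it remains to treat $V(s)-W(x)$.

Around the middle half of a fall, $W(x)=W(\Gamma(s))$, and $(V-W\circ\Gamma)'=-\bar c(b+\eta)-\mu$ gives the bounds. Elsewhere $\varphi=0$, so $V(s)$ has the required derivatives. There $W$ is locally either zero or $\beta F(X)$ with $\operatorname{dist}(X,E)=O(\delta)$, and Lemma 2(ii) completes the claim.

Set $U=W+\chi Z$. Here $\chi$ is a fixed smooth cutoff in $\|w\|^2/\delta(s)^2$, supported in the tube and equal to one for $\|w\|\le\delta/(2K_0)$. We multiply it by a cutoff in $s$ that removes the beginning of the first block.

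The correction $\chi Z$ vanishes for $y\le0$, and its derivatives of order $j\le n-1$ are $O(y^{D-j})$ for $y>0$. Hence $U\in C^{n-1}=C^{p-6}$, and $\nabla U=\nabla W$ on $\{y=0\}$. The $C^1$ norm of $U$ is as small as we wish if $\beta$ is small and $i_0$ is large. This completes the definition of $L$.

**Step 4. The mean motion.** Let $k_i=\min\{k:c_k\le\bar c_i\}$ and $\rho_k=c_k^{7/(4D)}$. For large $i$ and $k_i\le k<k_{i+1}$, call $\theta_k$ *controlled* if

$$0\le z\le m^\circ c_k/2,\qquad\|w\|\le\rho_k,\qquad s_i-\ell/3\le s\le s_{i+2}+\ell/3. \tag{8}$$

At such points $c_k\asymp\delta^D$, $\rho_k\asymp\delta^{7/4}$ and $\chi=1$. The *drift* of a function $Y$ of $\theta$ will mean $-\nabla_\theta Y^TE_k\hat g_k$. All $o(\cdot)$ terms below are uniform as $k\to\infty$.

Put $\omega=\|w\|^2/2$ and $\nu(s)=(\Gamma'^TM(\Gamma)^{-1}\Gamma')^{-1}$. Then $\nu\ge\nu_0>0$, where $\nu_0$ depends only on $M$. On the track, $M\nabla s=\nu\Gamma'$. In the tube, therefore,

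$$M\nabla s=\nu\Gamma'+O(\|w\|/\delta),\qquad\Gamma'^T\nabla s=1+O(\|w\|/\delta).$$

Also $\nabla\omega=w-(\Gamma'^Tw)\nabla s$ and $w^T\nabla s=0$. It follows that

$$\|w\|\le\|\nabla\omega\|\le K\|w\|,\qquad\nabla\omega^TM\nabla s=O(\|w\|^2/\delta).$$

The last expression is exactly zero wherever $\varphi\ne0$, by the end of Step 2. At controlled points,

$$\nabla U=V'\nabla s+\delta^{D-2}\nabla\omega+o(c_k),\qquad\|\nabla U\|=O(\varphi)+o(1).$$

Insert this and (7) into (6). Since $\delta^{D-3}\|w\|^2=O(\delta^{D+1/2})=o(c_k)$, we obtain

$$\text{drift of }s=\nu\,[\,\eta\bar c+(\bar c-c_k)b+\mu+(1+o(1))\varphi\,]+o(c_k). \tag{9}$$

If also $\|w\|\ge\rho_k/2$, then

$$\text{drift of }\|w\|\le-K^{-1}\delta^{D-1/4}+O(c_k)\le-c_k. \tag{10}$$

The drift of $z$ is at most $-1/2$, by (6).

**Step 5. The noise.** Let $Y$ be $z$, $s$ or $\|w\|$. Put $\xi_l=-a_l\nabla_\theta Y^T(\hat g_l-E_l\hat g_l)$ when $\theta_l$ is controlled and the gradient exists, and $\xi_l=0$ otherwise. These gradients are bounded, so for all real $\lambda$,

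$$E_l\exp(\lambda\xi_l)\le\exp(K\lambda^2a_l^2/c_l^2).$$

By (2), $\tau=(\alpha-4\gamma)/3$ is positive. Apply the maximal inequality for non-negative supermartingales with $\lambda=\pm j^{2\tau}/c_j$, noting that $a_l/c_l^3$ decreases. Except with probability $2\exp(-j^\tau)$, we have for all $k>j$

$$\Big|\sum_{l=j}^{k-1}\xi_l\Big|\le Kj^{-\tau}\Big(c_j+\sum_{l=j}^{k-1}a_lc_l\Big). \tag{11}$$

Fix a large starting lap $i_1$. Let $\Omega$ be the event that (11) holds for all three functions, and $|\epsilon_j|\le\log j$, for every $j\ge k_{i_1}$. If $i_1$ is large, $\Omega$ has conditional probability at least $1/2$, whatever the history before iteration $k_{i_1}$. We work on $\Omega$ from now on.

Each step has length $O(a_k\log k/c_k)=o(c_k^3)$. At controlled points the Hessians of $z$ and $s$ are $O(1/c_k)$, as is that of $\|w\|$ when $\|w\|\ge\rho_k/2$. The same bounds hold along the step. The Taylor remainders are therefore $O(a_k^2\log^2k/c_k^3)=o(a_kc_k)$.

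The projection $P$ leaves $x$ unchanged, and it is inactive when $z(\theta_k)\ge m^\circ c_k/4$. The changes in $c_k$ and $\rho_k$ are $O(1/k)=o(a_kc_k)$.

Now let $Y_k$ be one of $s$, $-s$, $z-m^\circ c_k/2$ and $\|w\|-\rho_k$, evaluated at $\theta_k$. Suppose that for $j\le l<k$ the iterate is controlled and the drift is at most $-c_l/K'$, with $K'$ fixed. For the last two functions, suppose also that $z\ge m^\circ c_l/4$ or $\|w\|\ge\rho_l/2$, respectively. The preceding estimates give

$$Y_k\le Y_j-\frac1{2K'}\sum_{l=j}^{k-1}a_lc_l+o(c_j). \tag{12}$$

Single steps are $o(c_j)$. Thus a band of width at least a constant times $c_j$, entered at time $j$, cannot be crossed against such a drift. To see this, apply (12) from the last entry into the band.

**Step 6. The iterate follows the track.** Suppose that at time $k_{i_1}$

$$0<z<m^\circ c_{k_{i_1}}/4,\qquad\|w\|<\rho_{k_{i_1}}/2,\qquad|s-s_{i_1}|<\ell/4. \tag{13}$$

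By (6), (10) and (12), the first two conditions in (8) persist as long as the third does. We show by induction that the third persists as well, and that

$$s_i-\ell/4\le s(\theta_{k_i})\le s_{i+1}+\ell/4. \tag{14}$$

Assume (14), and consider $k_i\le k<k_{i+1}$, so that $\bar c_{i+1}<c_k\le\bar c_i$. On every gate, $b=m^\circ$ and $\mu=\varphi=0$. We use (9) on two bands.

- On $[s_i-\ell/3,s_i-\ell/6]$ we have $\bar c\ge c_k$, so the drift of $s$ is at least $c_k/K$.
- On $[s_{i+2}+\ell/6,s_{i+2}+\ell/3]$ we have $\bar c\le c_k/8$. Since $\eta\le m^\circ$, the drift is at most $-c_k/K$.

By (12), $s$ stays between $s_i-\ell/4-o(1)$ and $s_{i+2}+\ell/4$ up to time $k_{i+1}$. In particular, the iterate remains controlled.

It remains to show that $s$ advances. Consider the window of indices $k\ge k_i$ with $c_k\ge(1-\eta/(4m^\circ))\bar c_i$. It ends before $k_{i+1}$. During the window, the drift of $s$ on $[s_i-\ell/3,s_{i+1}-\ell/12]$ is at least $\nu_0\eta\bar c_i/3$. Indeed, where $\bar c=\bar c_i$ we have $|(\bar c-c_k)b|\le\eta\bar c_i/2$, and the rest of this interval lies on gate $i$, where $(\bar c-c_k)b\ge0$.

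The window contains a fixed multiple of $k_i$ indices, up to a factor $1+o(1)$. Its total gain therefore satisfies

$$\sum a_k\ge K^{-1}\bar c_i^{\,-(1-\alpha)/\gamma}\ge K^{-1}\bar c_i^{\,-2},$$

where we use $\alpha+2\gamma\le1$. If $s$ did not reach $s_{i+1}-\ell/12$ during the window, (12) would make it advance by at least $K_1/\bar c_i=K_1\delta_i^{-D}/A$. But the whole interval has length at most $K_2\delta_i^{-D}$. Neither $K_1$ nor $K_2$ depends on $A$ or $\beta$. Choosing $A<K_1/(2K_2)$ gives a contradiction.

Thus $s$ reaches $s_{i+1}-\ell/12$. On the band $[s_{i+1}-\ell/3,s_{i+1}-\ell/6]$ we have $\bar c=\bar c_i\ge c_k$, so the drift is at least $c_k/K$. This keeps $s\ge s_{i+1}-\ell/4$ up to time $k_{i+1}$, and (14) follows for $i+1$.

Hence $s(\theta_k)\to\infty$, with steps tending to zero, while $z,w\to0$. The iterates pass the midpoint of every late fall. So the boundary point with coordinates $x^\dagger=(X^+,0,0,\ell/2,0)$ is a limit point. Only $q$ is active there, and

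$$\nabla U(x^\dagger)=\beta f'(\ell/2)e_t\ne0.$$

A neighbourhood of this point therefore contains no Kuhn–Tucker point. The starts of the laps and of the falls show that both $0$ and $\beta$ are limit points of $L(\theta_k)$.

**Step 7. Reaching the track.** We must show that (13) has positive probability. A step of (1) has the form $\theta\mapsto P(\theta+\lambda\Delta)$, where, given $\theta$ and $\Delta$, the scalar $\lambda$ is a non-degenerate Gaussian variable. Suppose that a point can be joined to $\theta_1$ by at most $k-1$ segments in $G$, each parallel to a sign vector. Padding with segments of length zero and using the continuity of $P$, we see that each neighbourhood of that point has positive probability at time $k$.

The sign vectors span $\mathbb R^p$. A bounded number of segments therefore suffices to reach every point of a fixed compact subset of $\operatorname{int}G$. Choose a sign vector $\Delta$ and $\lambda_0>0$ with $\theta^\circ+\lambda_0\Delta\in\operatorname{int}G$. If $R$ is small, translation by $\lambda_0\Delta$ takes the ball of radius $R$ about $\theta^\circ$ into such a compact set. One more segment then reaches any point of the non-empty open set (13). The number of segments does not depend on $i_1$, whereas $k_{i_1}\to\infty$. Together with Steps 5 and 6, this proves (b). □

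*Remark 2.* The example meets the hypotheses of Proposition 1 of Sadegh (1997). Its Assumption 1 is implied by ours. The gain, moment, boundedness and third-derivative conditions taken from Spall (1992) hold by Assumptions 1 and 2 and the compactness of $G$. Spall's A4 and A5 require an asymptotically stable equilibrium of $d\theta/dt=-g(\theta)$, and a compact subset of its domain of attraction that is visited infinitely often. By (a), $G$ itself is such a subset.

Propositions 1 and 2 together give the classification.

*Corollary 1.* Let Assumptions 1–3 hold, with $p\ge9$ and $\alpha+4\gamma>1$. Then (1) converges almost surely to $KT$, for every $C^3$ loss and every initial point, if and only if $\alpha+2\gamma>1$ or the constraints are balanced.

*Proof.* Sufficiency is Proposition 1. If the constraints are not balanced, the norm of an active gradient has non-zero derivative at some point of the boundary of its factor. Complete this point by interior points of the other factors. If $\alpha+2\gamma\le1$, Proposition 2 applies there. □

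## 4. Illustrative example

Take the exponents $\alpha=0.602$ and $\gamma=0.101$ used by Sadegh (1997). They satisfy

$$\alpha+2\gamma=0.804<1<1.006=\alpha+4\gamma.$$

The box in that paper's reactor example has balanced constraints. Under Assumption 2, Proposition 1(ii) therefore establishes convergence on it for every $C^3$ loss, with no Sard condition.

Now let $p\ge9$ and $q(\theta)=\theta^TQ\theta-1$, where $Q$ is positive definite and not a multiple of the identity. Since $\|Q\theta\|$ varies on the boundary, Proposition 2 supplies a $C^{p-6}$ loss for which convergence fails. For the same set and the same loss, each of the following changes restores almost-sure convergence.

1. *Rewrite the constraint.* The function $q/(\|\nabla q\|^2+q^2)^{1/2}$ defines the same ellipsoid and is balanced. Proposition 1(ii) applies, with $\kappa$ and $c$ chosen to satisfy Assumption 2.

2. *Allow infeasible measurements.* This is Remark 1.

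3. *Extrapolate from inside.* Let $G$ contain the ball of radius $\sqrt p/B$ about $\bar\theta$, and take $2Bc\le1$. Put $\theta^{(j)}=\theta_k+jBc_k(\bar\theta-\theta_k)$ for $j=1,2$. Choose $j$ by a fair coin, form the SPSA estimate at $\theta^{(j)}$, and multiply it by $4$ if $j=1$ and by $-2$ if $j=2$. Both measurements are feasible by convexity. The mean of the estimate is
$$2g(\theta^{(1)})-g(\theta^{(2)})+O(c_k^2)=g(\theta_k)+O(c_k^2),$$
so Remark 1 applies.

The third change works for every $G$ satisfying Assumption 1 whenever $\alpha+4\gamma>1$.

In the other direction, consider a box of dimension at least nine that has the bound $\theta_p\le1$. Rewriting this bound as $(\theta_p-1)e^{\theta_1}\le0$ leaves the box unchanged, but brings it within the scope of Proposition 2.

## 5. Concluding remarks

The error introduced to keep the measurements feasible tends to zero, but it can supply enough work to prevent convergence to the Kuhn–Tucker set. Under Assumptions 1–3, with $p\ge9$ and $\alpha+4\gamma>1$, this happens for some loss exactly when $\alpha+2\gamma\le1$ and the constraints are not balanced.

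The loss in the counterexample is tailored to the constraint and the gains, so the result limits what can be guaranteed and makes no claim about typical problems. Its finite smoothness is essential to the construction, since Sard's theorem excludes it for $C^\infty$ data. We have not determined the smallest dimension, or the largest order of smoothness, at which failure is possible. The classification for polytopes that are not products, and for non-convex sets with merely $C^1$ constraints, also remains open.
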